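# Sharp Linear Rates for Iterative Scaling and Coordinate Descent under Arbitrary Update Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Hsieh, Chang and Lin (2010) proved that iterative scaling (IS) and coordinate descent (CD) methods for maximum entropy converge linearly if each weight is updated once per iteration. We determine the worst-case rate when the weights form $m$ blocks that are updated in any order without immediate repeats. Call a run of steps that visits every block a round. For condition number $\kappa$ and rounds of at most $T$ steps, these methods reach relative error $\epsilon$ within
$$O\big(\min\{\kappa T,\ \kappa^{e_m}\}\log(1/\epsilon)\big)\ \text{ rounds},\qquad e_m=\frac{3m+1+8(-1/2)^m}{9}.$$
Exact block CD attains this bound up to a factor depending only on $m$, even on maximum entropy problems. Thus long rounds cost only a constant factor for two or three blocks, while the optimal exponent of $\kappa$ is $3/2$ for four blocks and grows like $m/3$.

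**Keywords:** maximum entropy, iterative scaling, coordinate descent, linear convergence, worst-case complexity

## 1. Introduction

A maximum entropy (Maxent) model gives a label $y$ in a context $x$ the probability $P_w(y|x)\propto e^{w^Tf(x,y)}$, where $f(x,y)\in\mathbb R^n$ is a vector of non-negative features. For an empirical distribution $\tilde P$, training minimizes
$$L(w)=-\sum_{x,y}\tilde P(x,y)\log P_w(y|x)+\frac{\|w\|^2}{2\sigma^2}.\tag{1}$$

Huang et al. (2010) placed generalized, improved and sequential conditional iterative scaling (GIS, IIS, SCGIS) and CD in one framework. Their main result, Theorem 2 of that paper, concerns a convex, twice differentiable $L$ such that
$$\tau_{\min}\|u-v\|\le\|\nabla L(u)-\nabla L(v)\|\le\tau_{\max}\|u-v\|\tag{2}$$
on the level set $U=\{w: L(w)\le L(w^0)\}$. It gives linear convergence whenever
$$\|w^{k+1}-w^k\|\ge\eta\|\nabla L(w^k)\|,\qquad L(w^k)-L(w^{k+1})\ge\nu\|w^{k+1}-w^k\|^2.\tag{3}$$
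They verify (3) for methods that update each weight once per iteration.

Solvers with shrinking, active sets or adaptive selection may revisit some weights many times before they touch the others. The standard analysis of such orders assumes that any $T$ consecutive steps visit all blocks, and its bound grows linearly with $T$ (Hong et al., 2017). We find the true dependence on both $T$ and $\kappa=\tau_{\max}/\tau_{\min}$. The worst case grows linearly until $T$ reaches order $\kappa^{e_m-1}$, and then it stops growing. Table 1 lists the first exponents.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $e_m$ | 1 | 1 | 3/2 | 7/4 | 17/8 | 39/16 | 89/32 |

Table 1: The optimal exponent of the condition number for $m$ blocks.

Section 2 sets up the framework, states the upper bound and reviews earlier work. Section 3 gives the lower bounds, and Section 4 concludes. All proofs are collected in Section 5.

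**Notation.** $L^*$ is the minimum of $L$, and $L(w)-L^*$ is the *error*. For a block or a set of blocks $S$, $\nabla_SL$ is the corresponding part of the gradient. For (1) we write
$$E_w[\,\cdot\,]=\sum_{x,y}\tilde P(x)P_w(y|x)[\,\cdot\,],\qquad f^\#=\max_{x,y}\sum_if_i(x,y),\qquad \tau=\sigma^{-2}+(f^\#)^2,$$
and $\tilde P(f_i)$ is the empirical mean of $f_i$. The Hessian of (1) lies between $\sigma^{-2}I$ and $\tau I$.

## 2. A Framework for Arbitrary Update Orders

### 2.1 The Framework

Partition the variables into $m$ blocks. Sequential methods have $m=n$, and parallel methods have $m=1$. Step $j$ selects a block $b_j$ by any rule and obtains $w^j$ from $w^{j-1}$ by changing only that block. With $\delta_j=L(w^{j-1})-L(w^j)$, we require, for a constant $\Lambda>0$,
$$\|\nabla_{b_j}L(w^{j-1})\|^2\le\Lambda\delta_j,\qquad\|\nabla L(w^j)-\nabla L(w^{j-1})\|^2\le\Lambda\delta_j.\tag{4}$$

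A *round* is a run of consecutive steps in which every block is selected. An order has *no repeats* if $b_j\ne b_{j+1}$ for all $j$. For exact minimization this is no restriction, because a repeated step gains nothing.

### 2.2 Existing Methods

We consider three kinds of steps on a block $B$ of problem (1).

1. *Exact CD* minimizes $L$ over $B$.
2. *IS* adds to each $w_i$, $i\in B$, a minimizer of
$$A_i(z_i)=\frac{2w_iz_i+z_i^2}{2\sigma^2}-z_i\tilde P(f_i)+E_w\Big[f_i\,\frac{e^{z_i\phi}-1}{\phi}\Big],$$
where $\phi(x,y)>0$ satisfies $\sum_{i\in B}f_i\le\phi\le f^\#$. GIS takes $\phi=f^\#$, IIS takes $\phi=\sum_if_i$, and SCGIS takes $B=\{i\}$ and $\phi=\max_{x,y}f_i$. Where these choices vanish, the value of $\phi$ is immaterial.
3. *Newton CD*, Algorithm 3 of Huang et al. (2010), has $B=\{i\}$. It shortens the Newton step $z_i$ by factors $\beta\in(0,1)$ until the decrease is at least $\gamma|z_i\nabla_iL(w)|$, where $\gamma\in(0,1/2)$.

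### 2.3 Convergence

We use two properties of $L$, with constants $\tau_{\min}>0$ and $\kappa\ge1$. First,
$$L(w)-L^*\le\|\nabla L(w)\|^2/(2\tau_{\min})\quad\text{for all }w\in U.\tag{5}$$
Second, if $u,v\in U$ differ only in a set $S$ of blocks, then
$$\|\nabla L(u)-\nabla L(v)\|\le\sqrt\kappa\,\|\nabla_SL(u)-\nabla_SL(v)\|.\tag{6}$$

**Theorem 1** *Properties (5)–(6) hold with $\kappa=\tau_{\max}/\tau_{\min}$ if $L$ is convex, twice differentiable and satisfies (2), or if $L$ is $\tau_{\min}$-strongly convex with a $\tau_{\max}$-Lipschitz gradient. They also hold, with some constants, for (1) with $\sigma=\infty$ whenever a minimizer exists.*

Section 5.1 gives the proof. Our main upper bound follows.

**Theorem 2** *Assume (4)–(6), and let a round of at most $T\le\infty$ steps lead from $w$ to $w^+$. If $m\ge2$ and the order has no repeats, then*
$$L(w^+)-L^*\le(1-\mu)\big(L(w)-L^*\big),\qquad\frac1\mu=1+\frac{2m\Lambda}{\tau_{\min}}\min\big\{T,\ (2^{24}m\kappa)^{e_m-1}\big\}.$$
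*For any $m\ge1$ and any order, the same holds with $(m+1,2T)$ in place of $(m,T)$.*

It is proved in Section 5.2. The theorem of Huang et al. is the case $m=1$, in which a whole iteration counts as one step. Indeed, (2)–(3) give (4) with $\Lambda=\max\{1/(\nu\eta^2),\tau_{\max}^2/\nu\}$.

To obtain the right power of $\kappa$ for Maxent, we need a value of $\Lambda$ that does not grow with $\sigma$.

**Theorem 3** *For (1) with $\sigma\in(0,\infty]$, condition (4) holds with $\Lambda=2\tau$ for exact CD, with $\Lambda=\tau\max\{32,\,6+\sqrt{8L(w^0)}\}$ for IS, and with $\Lambda=2\tau/(\beta\gamma)$ for Newton CD.*

See Section 5.3 for the proof. For finite $\sigma$, all these methods therefore have $\Lambda/\tau_{\min}=O(\kappa)$ with $\kappa=\sigma^2\tau$. This gives the bound in the abstract.

### 2.4 Related Work

Luo and Tseng (1992) proved linear convergence of CD for almost cyclic orders, and Wang and Lin (2014) obtained global rates without strong convexity. For cyclic orders, explicit bounds are due to Beck and Tetruashvili (2013) and Li et al. (2018), and lower bounds to Sun and Ye (2021). Li and Sun (2026) found the complexity for random permutations. The closest rate analysis to ours is that of Hong et al. (2017), which covers upper-bound minimization with period $T$. The term $T$ in Theorem 2 comes from the same Cauchy–Schwarz argument as theirs. Condition (5) is the Polyak–Łojasiewicz inequality (see Karimi et al., 2016).

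Orders without a period are called free-steering, and Kiwiel (1997) proved convergence of dual coordinate ascent under them. For quadratic $L$, exact block CD is a product of orthogonal projections. Güntürk and Thao (2019) give order-independent estimates for such products, assuming regularity of every subfamily of the subspaces. Condition (6) plays the same role here, and we borrow from this literature the induction on the number of blocks in use. Bounding the diameter of an orbit by its sum of squared steps is the theme of Kirchheim et al. (2009).

Our lower bounds use the interpolation theorem of Taylor et al. (2017). Kamri et al. (2025) apply interpolation conditions to cyclic block methods. The new ingredients here are a two-term recursion, which produces $e_m$, and a construction that attains it.

## 3. Matching Lower Bounds

The *condition number* of a strongly convex function is the Lipschitz constant of its gradient divided by its modulus of strong convexity.

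**Theorem 4** *For every $m\ge2$ there is $C_m$ with the following property. Let $\kappa,T\ge C_m$ and $K\ge1$. There are a function of $m$ blocks with condition number at most $\kappa$, a non-optimal initial point, and an order without repeats made of $K$ rounds of at most $T$ steps, such that exact CD satisfies*
$$\frac{\text{error after }k\text{ rounds}}{\text{initial error}}\ \ge\ \exp\Big(-\frac{C_m\,k}{\min\{\kappa T,\kappa^{e_m}\}}\Big),\qquad k\le K.$$
*If the right side is halved, the function can be taken to be a Maxent objective (1) that satisfies (2) with $\tau_{\max}/\tau_{\min}\le\kappa$.*

The proof occupies Sections 5.4 and 5.5. In the example, some block always has a large partial gradient. Before that block is selected, many cheap steps on the other blocks move this gradient elsewhere. Those steps follow the same pattern at a smaller scale.

The blocks in Theorem 4 have high dimension. The next result shows that the exponent grows linearly even when every block is one variable.

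**Theorem 5** *For every $n\ge24$ there is $C_n$ such that, for all $\kappa\ge C_n$, some round of exact one-variable CD, on a function on $\mathbb R^n$ with condition number at most $\kappa$, removes at most a fraction $C_n\kappa^{2-n/8}$ of a positive error.*

Section 5.6 contains the proof.

## 4. Discussion and Conclusions

Theorems 2 and 4 determine the worst-case number of rounds of the framework jointly in $\kappa$, $T$ and $\epsilon$, for every fixed number of blocks and orders without repeats. By Theorems 1 and 3, the upper bound covers GIS, IIS, SCGIS and both forms of CD.

The results have three limits. We have not optimized the constants in $m$. For one-variable blocks we only place the optimal exponent between $n/8-2$ and $(n+1)/3$. Finally, the Maxent examples use exact CD and large feature values, so a particular IS method on binary features may do better than the worst case of the framework.

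## 5. Proofs and Derivations

If $L$ is convex with a $\tau$-Lipschitz gradient on $\mathbb R^n$, then (Nesterov, 2004, Theorem 2.1.5)
$$\|\nabla L(u)-\nabla L(v)\|^2\le2\tau\big(L(u)-L(v)-\nabla L(v)^T(u-v)\big).\tag{7}$$

Define $c_0=c_1=0$ and
$$2c_k=1+c_{k-1}+c_{k-2}.\tag{8}$$
Then $c_k=\frac k3-\frac29+\frac29(-\frac12)^k$, so $e_m=1+c_{m-2}$. By induction, $\frac14\le c_k-c_{k-1}\le\frac12$ for $k\ge2$.

### 5.1 Proof of Theorem 1

Let $d=u-v$ be supported on $S$, and put $y=\nabla L(u)-\nabla L(v)$. In the first two cases,
$$\|y\|^2\le\tau_{\max}\,y^Td,\qquad y^Td\ge\tau_{\min}\|d\|^2.$$
In the second case this follows from (7) and strong convexity. In the first, (2) puts the eigenvalues of the Hessian in $[\tau_{\min},\tau_{\max}]$ on the interior of $U$. For interior points, $y=Hd$ with $H$ an average of such Hessians. The convex set $U$ is a single point or the closure of its interior, so the inequalities extend to $U$.

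Strong convexity on $U$ gives (5). Also $y^Td\le\|y_S\|\|d\|\le\|y_S\|\sqrt{y^Td/\tau_{\min}}$. Hence $y^Td\le\|y_S\|^2/\tau_{\min}$, which gives (6).

For $\sigma=\infty$, the Hessian is an average of covariance matrices, and its kernel $N$ does not depend on $w$. The function $L$ is constant along $N$. On $N^\perp$ it is strictly convex and has a minimizer, so $U\cap N^\perp$ is compact. With $\Pi$ the projection onto $N^\perp$, we get $a\Pi\preceq\nabla^2L\preceq\tau\Pi$ on $U$ for some $a\in(0,\tau]$. This gives (5) with $\tau_{\min}=a$.

There are finitely many sets $S$. So for some $C\ge1$, every $d$ supported on $S$ admits a $d'$ supported on $S$ with $\Pi d'=\Pi d$ and $\|d'\|\le C\|\Pi d\|$. Since $y\in N^\perp$, we have $y^Td=y^Td'\le C\|y_S\|\sqrt{y^Td/a}$. As before, (6) follows, with $\kappa=C^2\tau/a$. ∎

### 5.2 Proof of Theorem 2

Assume first that the order has no repeats, and write $g^j=\nabla L(w^j)$. A *segment* $I$ consists of steps $p+1,\dots,q$ and has the points $w^p,\dots,w^q$. Put $\Delta(I)=\Lambda(L(w^p)-L(w^q))$, and let $\operatorname{osc}(I)$ be the diameter of $\{g^p,\dots,g^q\}$. By (4) and Cauchy–Schwarz,
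$$\operatorname{osc}(I)\le\sqrt{|I|\,\Delta(I)}.\tag{9}$$

Let $\Gamma=2^{24}m\kappa$ and $\rho_k=\Gamma^{c_k/2}$. For $k\ge2$ we have $\rho_k^2=\sqrt\Gamma\rho_{k-1}\rho_{k-2}$ and $\rho_k\ge8\rho_{k-1}$. Consider the statement

$(H_k)$: every segment $I$ that uses at most $k$ blocks has $\operatorname{osc}(I)\le\rho_k\sqrt{\Delta(I)}$.

**Lemma 6** *Let $k\ge2$ and assume $(H_{k-2})$. If the set $S$ of blocks used by $I$ has size $k$, then some point $w^j$ of $I$ satisfies*
$$\|g^j_S\|\le2\sqrt k\,\min\{\rho_{k-2},\sqrt{|I|}\}\sqrt{\Delta(I)}.$$

**Proof.** Write $\rho\ge1$ for the minimum and $\Delta=\Delta(I)$. Take a shortest subsegment $p+1,\dots,q$ that uses all of $S$. Its first and last blocks occur in it only once, so steps $p+2,\dots,q-1$ use $k-2$ blocks. By $(H_{k-2})$, (9) and (4), each of $g^p,\dots,g^{q-1}$ is within $\rho\sqrt\Delta$ of $g^{p+1}$. For each $b\in S$, (4) shows that one of these gradients has a $b$-part of norm at most $\sqrt\Delta$. Hence $\|g_b^{p+1}\|\le2\rho\sqrt\Delta$ for all $b\in S$. ∎

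**Lemma 7** *$(H_k)$ holds for all $k\le m$.*

**Proof.** For $k\le1$ the segment has at most one step, and (4) applies. Let $k\ge2$. Subsegments satisfy the same hypothesis, so it suffices to compare the gradients at the two ends of $I$. We may assume that $I$ uses a set $S$ of exactly $k$ blocks. Put $\Delta=\Delta(I)$.

Cut $I$ from the left into shortest parts $I_1,\dots,I_N$ that each use all of $S$, followed by a remainder $I_{N+1}$ that does not. Without its last step, each part uses at most $k-1$ blocks. Therefore
$$\operatorname{osc}(I_i)\le2\rho_{k-1}\sqrt{\Delta(I_i)}.\tag{10}$$

Let $\theta=8\rho_{k-1}/\rho_k\le1$. Call $I_i$, $i\le N$, *light* if $\Delta(I_i)\le\theta^2\Delta$. At most $\theta^{-2}$ of these $N$ parts are not light.

If light parts exist, take the points given by Lemma 6 in the first and the last of them. By (6), their gradients differ by at most
$$4\sqrt{m\kappa}\,\rho_{k-2}\,\theta\sqrt\Delta=32\sqrt{m\kappa/\Gamma}\;\rho_k\sqrt\Delta\le\tfrac12\rho_k\sqrt\Delta.$$

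The portions of $I$ before the first point and after the second meet at most $\theta^{-2}+3\le4\theta^{-2}$ parts. If there are fewer than two light parts, all of $I$ has at most this many parts, and we skip the preceding estimate. By (10) and Cauchy–Schwarz, these parts contribute at most $4\rho_{k-1}\sqrt\Delta/\theta=\frac12\rho_k\sqrt\Delta$. Adding the two contributions proves $(H_k)$. ∎

Apply Lemma 6 to the round, with $k=m$. By monotonicity of the function values and (5),
$$L(w^+)-L^*\le\frac{\|g^j\|^2}{2\tau_{\min}}\le\frac{2m\Lambda}{\tau_{\min}}\min\{\Gamma^{c_{m-2}},T\}\big(L(w)-L(w^+)\big).$$
Rearranging gives the first claim.

For a general order, add an empty block and insert a step on it between any two consecutive steps on the same block. The inserted steps satisfy (4), and the new order has no repeats. ∎

### 5.3 Proof of Theorem 3

Let the step go from $w\in U$ to $w+z$ with decrease $\delta$. Write $g$ and $g'$ for the gradients at these points.

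*Exact CD.* Here $g'_B=0$. So (7) gives $\|g_B\|^2\le\|g-g'\|^2\le2\tau\delta$.

*Newton CD.* Write $z_i=-sg_i$. The first trial has $s\ge1/\tau$, and every $s\le1/\tau$ is accepted. So $s\ge\beta/\tau$ and $\delta\ge\gamma\beta g_i^2/\tau$. By (7), $\|g'-g\|^2\le2\tau(|g_iz_i|-\delta)\le2\tau\delta/\gamma$.

*IS.* For each $(x,y)$ and $i\in B$, put $\alpha_i=f_i/\phi$ and $a_i=e^{z_i\phi/2}$. Add an index $0$ with $\alpha_0=1-\sum_{i\in B}\alpha_i$ and $a_0=1$. Then
$$G:=e^{z^Tf/2}=\prod_i a_i^{\alpha_i}\le\bar a:=\sum_i\alpha_ia_i.$$
Applying $\log u\le u-1$ to the ratio of the normalizing constants gives
$$\delta\ge-\sum_{i\in B}A_i(z_i)+E_w\Big[\sum_i\alpha_ia_i^2-G^2\Big]\ge-\sum_{i\in B}A_i(z_i)+E_w[(\bar a-G)^2].\tag{11}$$

We have $A_i(0)=0$, $A_i'(0)=g_i$, and $A_i''\le3\tau$ on $(-\infty,1/f^\#]$. Since $L\ge0$, also $|g_i|\le\sqrt{2\tau L(w^0)}$. With $H=\tau(3+\sqrt{2L(w^0)})$, the point $-g_i/H$ lies in that interval. Hence $A_i(z_i)\le A_i(-g_i/H)\le-g_i^2/(2H)$. So $\|g_B\|^2\le2H\delta$, which is the first part of (4).

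For the second part, $A_i'(z_i)=0$ gives
$$-A_i(z_i)=z_iA_i'(z_i)-A_i(z_i)=\frac{z_i^2}{2\sigma^2}+E_w\big[\alpha_i(2a_i^2\log a_i-a_i^2+1)\big].$$
Since $\log a\ge1-1/a$, the inner bracket is at least $(a_i-1)^2$. Moreover $\sum_i\alpha_i(a_i-1)^2\ge(\bar a-1)^2$. Thus (11) yields
$$2\delta\ge\|z\|^2/\sigma^2+E_w[(G-1)^2].$$

For fixed $x$, consider the unit vectors $p=\sqrt{P_w(\cdot|x)}$ and $p'=\sqrt{P_{w+z}(\cdot|x)}$. With entrywise products, $p'=Gp/\|Gp\|$. Hence
$$\|P_{w+z}(\cdot|x)-P_w(\cdot|x)\|_1\le2\|p'-p\|\le4\|Gp-p\|.$$
As $\|f(x,y)\|\le f^\#$, we conclude that
$$\|g'-g\|\le\|z\|/\sigma^2+4f^\#\sqrt{E_w[(G-1)^2]}\le\sqrt{32\tau\delta}.\qquad∎$$

### 5.4 Proof of Theorem 4

We prescribe points $w(t)$, gradients $g(t)$ and values $V(t)$, and then interpolate. For $0<h\le1$, define
$$D(s,t)=V(s)-V(t)+\langle g(t),w(t)-w(s)\rangle,$$
$$\mathcal E(s,t)=\|g(s)-g(t)\|^2+h^2\|w(s)-w(t)\|^2.$$

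**Lemma 8** *Let $0<c\le\frac12$. If finitely many triples satisfy $D(s,t)\ge c\,\mathcal E(s,t)$ for all $s,t$, then some function with condition number at most $(ch)^{-2}$ has these values and gradients.*

**Proof.** By Taylor et al. (2017, Theorem 4), for $0\le a<b$ there is an $a$-strongly convex interpolant with a $b$-Lipschitz gradient if and only if, for all pairs,
$$2(1-a/b)\,D(s,t)\ge\|\Delta g\|^2/b+a\|\Delta w\|^2-2(a/b)\langle\Delta g,\Delta w\rangle.$$
Here $\Delta g=g(s)-g(t)$ and $\Delta w=w(s)-w(t)$. Take $a=ch^2$ and $b=1/c$, and note that $\langle\Delta g,\Delta w\rangle=D(s,t)+D(t,s)\ge0$. ∎

In this subsection, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$.

**The order.** Fix integers $k_1,\dots,k_{m-1}\ge0$ with $k_1=k_{m-1}=0$ and
$$2k_j+k_{j-1}\le\log_2(1/h),\qquad2\le j\le m-1.\tag{12}$$
Put $r_0=1$ and $r_j=2^{k_1+\dots+k_j}$. Then (12) says that $2^{-k_j}r_{j-2}\ge hr_j$.

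We color the real line with the colors $1,\dots,m$, one for each block. A *piece* of level $j$ is an interval, open on the left and closed on the right, with a *scale* $\lambda$ and a *list* of $j$ distinct colors.

- A piece of level 1 has length $\lambda$ and is painted with its one color.
- A piece of level $j\ge2$ with list $(a,b,\pi)$ is a concatenation of pieces of level $j-1$, its children. Their lists alternate as $(b,\pi),(a,\pi),\dots,(b,\pi)$. With $k=k_j$, their scales are
$$\lambda,\ \frac\lambda2,\ \dots,\ \frac\lambda{2^{k-1}},\ \underbrace{\frac\lambda{2^k},\dots,\frac\lambda{2^k}}_{2\cdot4^k+1},\ \frac\lambda{2^{k-1}},\ \dots,\ \frac\lambda2,\ \lambda.$$
For $k=0$ this means three children of scale $\lambda$.

Tile the line with pieces of level $m-1$ and scale 1 whose lists alternate between $(1,3,\dots,m)$ and $(2,3,\dots,m)$. Let $\ell$ be the length of two tiles, so that the coloring has period $\ell$. The pieces have three properties.

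(i) A piece of level $j$ and scale $\lambda$ has length $\lambda l_j$, where $l_j\asymp r_j$. It contains $\asymp r_j^2$ pieces of level 1, whose squared lengths sum to $\asymp\lambda^2$. Each color of its list covers a fraction $\gtrsim1$ of it, and no other color occurs. This follows by induction: there are $\asymp4^k$ children, their scales sum to $\asymp2^k\lambda$, their squared scales sum to $\asymp\lambda^2$, and each of the two lists covers at least a fifth of the parent.

(ii) Adjacent pieces of one level have scales within a factor 2, and their lists agree after the first entry. This is clear for tiles and for siblings. Other adjacent pieces are end children of adjacent parents. An end child has its parent's scale, and its parent's list without the first entry, so downward induction applies.

(iii) Three consecutive pieces of one level do not all have the same set of colors. Indeed, they include two adjacent tiles or two adjacent siblings.

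The *steps* are the maximal intervals of one color, and the *nodes* are their right endpoints. By (iii), a step consists of one or two pieces of level 1. We have $\ell\asymp r_{m-1}=r_{m-2}$, and every step has length at least $1/r_{m-1}\gtrsim1/\ell$. Place the origin at a node. Let $d_b(t)$ be the distance from $t$ to the nearest node that ends a step of color $b$.

(iv) If a node $t$ lies in a piece $P$ of level $j$ and scale $\lambda$, and $b$ is not in the list of $P$, then $d_b(t)\gtrsim\lambda r_{j-1}$. For $j=1$, all other nodes are at distance at least $\lambda/2$. For $j\ge2$, (ii) shows that the two pieces of level $j-1$ bordering $P$ omit $b$ and have scale at least $\lambda/2$.

For a piece $Q$, let $R_Q$ be its length, and let $Q^+$ be the union of $Q$ and its three nearest neighbors of the same level on each side. We also regard the whole line as one piece $Q$ of level $m$, with $Q^+=Q$ and $R_Q=R:=\ell/h$.

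**Lemma 9** *Let $s\ne t$ be nodes, where $s$ is not the node just before $t$. There are a piece $Q\ni t$ of level at least 2 and a color $b$ such that $s\in Q^+$, $d_b(t)\gtrsim hR_Q$, and $b$ covers length $\gtrsim|s-t|$ between $s$ and $t$.*

**Proof.** Take the least level $j\ge2$ whose piece $Q\ni t$ has $s\in Q^+$. Let $P\ni t$ be the piece of level $j-1$.

Every color $b$ outside the list of $P$ has $d_b(t)\gtrsim hR_Q$. Indeed, if $j<m$ and $Q$ has scale $\lambda$, then (iv) and (12) give $d_b(t)\gtrsim\lambda2^{-k_j}r_{j-2}\ge h\lambda r_j$. If $j=m$, then (iv) gives $d_b(t)\gtrsim r_{m-2}\asymp hR$. It remains to find such a color that covers enough length.

Suppose that $s\notin P^+$. Then at least three whole pieces of level $j-1$ lie between $s$ and $t$. Group these whole pieces into consecutive triples, leaving out at most two. By (ii), the triples cover length $\gtrsim|s-t|$. All lists of this level have the same size, so by (iii) each triple contains a color outside the list of $P$. By (i) and (ii), this color covers a fraction $\gtrsim1$ of the triple. There are only $m$ colors, so one of them works.

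If $s\in P^+$, then $j=2$ and $|s-t|\lesssim R_P$. A step adjacent to the one ending at $t$ lies between $s$ and $t$. Its color differs from that of $P$, and its length is $\gtrsim R_P$. ∎

**Points and gradients.** The Gaussian kernel is positive definite. So there are unit vectors $u(\theta)$, $\theta\in\mathbb R$, in a Hilbert space with $\langle u(\theta),u(\theta')\rangle=e^{-(\theta-\theta')^2/2}$. The map $u$ is 1-Lipschitz.

Identify pieces that differ by a multiple of $\ell$. Give block $b$ one orthogonal copy of the Hilbert space for each piece $Q$ of level $2,\dots,m$ such that $b$ occurs in $Q^+$. For this component $(Q,b)$, put $\hat Q=Q^++\ell\mathbb Z$ and define, for $t\ge0$,
$$\theta(t)=\frac{\text{length of color }b\text{ in }[0,t]\cap\hat Q}{R_Q},\qquad a(t)=\min\{d_b(t),\ hR_Q,\ h\operatorname{dist}(t,\mathbb R\setminus\hat Q)\}.$$
The distance to the empty set is $\infty$. With a constant $\zeta\in(0,1]$ to be chosen, let $\alpha=\zeta/(R^2\theta(\ell))$ and
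$$v(t)=e^{-\alpha\theta(t)}u(\theta(t)),\qquad w_{Q,b}(t)=\frac{R_Q}h\,v(t),\qquad g_{Q,b}(t)=a(t)\,v(t).$$
During a step of color $b$, only block $b$ of $w$ changes. At the end of that step, block $b$ of $g$ is zero.

By (i) and (ii), $\theta(\ell)\gtrsim1$ for levels below $m$, and $\theta(\ell)\gtrsim\ell/R$ for level $m$. Thus $\alpha\lesssim\zeta/(\ell R)$, and $\alpha\le1$ for small $\zeta$. Since $\theta(k\ell)=k\theta(\ell)$, every component has
$$\|v(t)\|\asymp\varphi(t):=e^{-\zeta t/(\ell R^2)}.$$

For nodes $s\neq t$, write $M=\min\{|s-t|,R\}$. We claim that
$$\|g(t)\|^2+h^2\|w(t)\|^2\lesssim\varphi(t)^2R^2,\qquad\mathcal E(s,t)\lesssim\varphi(\min\{s,t\})^2M^2.\tag{13}$$
The lengths $R_Q$ at each level below $m$ sum to $\ell$. Hence $\sum_{Q,b}R_Q^2\lesssim R^2$. This gives the first bound, and also the second when $M=R$.

For the remaining case, let $\omega_Q$ be the length of $\hat Q$ between $s$ and $t$. Then $|\theta(s)-\theta(t)|\le\omega_Q/R_Q$. Also $|a(s)-a(t)|\le\omega_Q$, because $a$ is 1-Lipschitz and vanishes outside $\hat Q$. So $g_{Q,b}$ and $hw_{Q,b}$ change by $\lesssim\varphi(\min\{s,t\})\,\omega_Q$. A point lies in at most seven sets $\hat Q$ per level, so $\sum_Q\omega_Q\lesssim|s-t|$. This proves (13).

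Next, put $\xi=\theta(t)-\theta(s)$. Since $\alpha\xi\le\alpha^2+\xi^2/4$, the component $(Q,b)$ contributes to $\langle g(t),w(t)-w(s)\rangle$ the amount
$$\frac{a(t)R_Q}h\|v(t)\|^2\big(1-e^{\alpha\xi-\xi^2/2}\big)\ge\frac{a(t)R_Q}h\|v(t)\|^2\Big(\big(1-e^{-\xi^2/4}\big)-2\alpha^2\Big).$$
As $a(t)R_Q/h\le R_Q^2$, the subtracted terms total $\lesssim\varphi(t)^2\zeta^2/\ell^2\lesssim\zeta^2\varphi(t)^2M^2$. The other terms are non-negative.

The component given by Lemma 9 has $a(t)\gtrsim hR_Q$ and $|\xi|\gtrsim|s-t|/R_Q$. Its non-negative term is therefore $\gtrsim\varphi(t)^2\min\{|s-t|,R_Q\}^2$. This is $\gtrsim\varphi(t)^2M^2$, because $|s-t|\lesssim R_Q$ unless $Q$ has level $m$. Fixing $\zeta$ small in terms of $m$, we obtain
$$\langle g(t),w(t)-w(s)\rangle\gtrsim\varphi(t)^2M^2\quad\text{unless }s\text{ is the node just before }t.\tag{14}$$

All components contribute non-negatively to $\langle g(t),w(t)\rangle$. By (iv), one component of level $m$ has $a(t)\gtrsim hR$. Hence
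$$\langle g(t),w(t)\rangle\gtrsim\varphi(t)^2R^2.\tag{15}$$

**Values.** Let $\chi(t)$ be the sum of the squared lengths of the steps in $(0,t]$. By (i), $\chi(\ell)\asymp1$. With a small constant $\varepsilon>0$, set
$$V(t)=\varepsilon R^2\exp\Big(-\frac{2\zeta\,\chi(t)}{\chi(\ell)R^2}\Big)\asymp\varepsilon R^2\varphi(t)^2.$$
For $s<t$ we have $\chi(t)-\chi(s)\le|s-t|^2$. Therefore $0<V(s)-V(t)\lesssim\varepsilon\varphi(s)^2M^2$. For consecutive nodes the bound on $\chi$ is an equality, so $V(s)-V(t)\asymp\varepsilon\varphi(s)^2M^2$.

Add a triple $*$ with $w=g=0$ and $V=0$. If $\varepsilon$ is small enough in terms of $m$, the following estimates hold.

- If $s>t$, then (14) dominates $V(t)-V(s)$, so $D(s,t)\gtrsim\varphi(t)^2M^2$.
- If $s$ is the node just before $t$, the inner product in $D$ is zero, so $D(s,t)\gtrsim\varepsilon\varphi(s)^2M^2$.
- For other $s<t$, (14) gives $D(s,t)\ge V(s)-V(t)+(M/R)^2V(t)\ge(M/R)^2V(s)\gtrsim\varepsilon\varphi(s)^2M^2$.
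- Finally, $D(t,*)=V(t)\gtrsim\varepsilon\varphi(t)^2R^2$, and (15) gives $D(*,t)\gtrsim\varphi(t)^2R^2$.

Together with (13), these show that $D\ge c\,\mathcal E$ for all pairs, where $c\in(0,\frac12]$ depends only on $m$.

Keep the triple $*$ and the nodes in $[0,K\ell]$. Their vectors span a finite-dimensional space in each block. Lemma 8 provides a function with condition number at most $(ch)^{-2}$ and minimum value 0. Each step changes one block and ends where that block's gradient vanishes, so the points $w(t)$ are the iterates of exact CD. Each period is a round of $\lesssim r_{m-2}^2$ steps. After $k$ rounds the relative error is $e^{-2\zeta k/R^2}$, where $R^2\asymp r_{m-2}^2/h^2$.

**Parameters.** Let $h=1/(c\sqrt\kappa)$, which is at most 1 for $\kappa\ge C_m$. For $0\le y\le\log_2(1/h)$, take $k_j=\lfloor y(c_j-c_{j-1})\rfloor$ for $j\le m-2$. Then (8) gives (12), and $r_{m-2}^2\asymp4^{yc_{m-2}}$. As $y$ varies, $4^{yc_{m-2}}$ runs from 1 to $\asymp\kappa^{c_{m-2}}$. So for $T\ge C_m$ we can choose $y$ such that a round has at most $T$ steps and $r_{m-2}^2\gtrsim\min\{T,\kappa^{c_{m-2}}\}$. Then $R^2\gtrsim\min\{\kappa T,\kappa^{e_m}\}$, which proves the first claim. ∎

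### 5.5 Realization by a Maxent Model

Let $L$ be the function just constructed, for condition number $\kappa/5$, with constants $\tau_{\min}$ and $\tau_{\max}$. Put $\sigma^2=2/\tau_{\min}$ and $G(w)=L(w)-\|w\|^2/(2\sigma^2)$. The conjugate $G^*$ is finite and $(1/\tau_{\max})$-strongly convex.

Take a closed ball $W$ with $U$ in its interior, and a closed ball $A$ containing $0$ and $\nabla G(W)$. As the integer $N$ tends to infinity,
$$G_N(w)=\frac1N\log\int_Ae^{N(a^Tw-G^*(a))}\,da\ \longrightarrow\ \max_{a\in A}\big(a^Tw-G^*(a)\big)=G(w)$$
uniformly on $W$.

A density proportional to $e^{-\Psi}$ on a convex set, with $\Psi$ $\lambda$-strongly convex, has covariance at most $I/\lambda$ (Brascamp and Lieb, 1976). The Hessian of $G_N$ is $N$ times such a covariance, with $\lambda=N/\tau_{\max}$. Hence $\nabla^2G_N\preceq\tau_{\max}I$.

For fixed $N$, approximate the normalized measure $e^{-NG^*(a)}da$ on $A$ weakly by the uniform distribution on a finite multiset $\{a_y\}$ that contains $0$. Up to an additive constant, $\frac1N\log\sum_ye^{Na_y^Tw}$ then approximates $G_N$ and its first two derivatives uniformly on $W$. We may therefore keep its Hessian below $2\tau_{\max}I$ there.

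This function is the Maxent loss of one context of empirical probability $1/N$, with features $Na_y$ and an observed label that has $a_y=0$. Adding one vector to all these features makes them non-negative and does not change the loss. Give the remaining probability to a context whose features are zero.

The resulting objectives (1) have Hessians between $\frac12\tau_{\min}I$ and $\frac52\tau_{\max}I$ on $W$. Up to constants, they converge to $L$ uniformly on $W$. By convexity their level sets through $w^0$ eventually lie in $W$, so (2) holds with ratio at most $\kappa$. By strong convexity of $L$, the minimizers converge, and so does each of the finitely many CD iterates, by induction on the steps. The relative errors therefore converge, and they eventually exceed half of their limits. This completes the proof of Theorem 4. ∎

### 5.6 Proof of Theorem 5

Let $J=\lfloor(n-20)/4\rfloor\ge1$. We use $4J+20$ variables. Any others get separate quadratic terms, start at their optimal values, and are visited at the end of the round. Constants now depend only on $J$. Let $q\ge2$ be an integer, $h=1/q$ and $R=q^{J+1}$.

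**The order.** Group the variables into planes: ten of level 0 and two of each level $1,\dots,J$. A plane $p$ of level $j$ carries a point $w_p$ on the circle of radius $q^{j+2}$ about the origin. A *move* rotates this point by the angle $q^{-j-1}/(10J)$, so its chord has length $\asymp q$.

Each move is made by two coordinate steps through a corner that lies in the disc. Such a corner exists, because the squared norms of the two possible corners sum to twice the squared radius. Generic starting angles make all steps non-zero.

Cycle $i=0,1,\dots$ does the following for $j=1,\dots,J$. It moves the ten planes of level 0 in a fixed order. It then moves the first plane of level $j$ if $\lfloor i/q^j\rfloor\equiv0\pmod4$, and the second if $\lfloor i/q^j\rfloor\equiv2\pmod4$. Any ten consecutive moves involve distinct planes, and any two consecutive moves include one of level 0.

Each move takes one unit of time, which its two steps share in proportion to their lengths. The nodes are $0$ and the end times of steps. Let $z(u)$ be the displacement of the step ending at $u$; this step lasts $\asymp\|z(u)\|/q$. The first $4q^J$ cycles form a round, which ends at a time $t_1\asymp q^J$.

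**Gradients and values.** Let $a_p(t)$ be the distance from $t$ to the time intervals in which $p$ moves. At level $j$ we have $a_p\lesssim q^j$. For $j\ge1$, one of the two planes always has $a_p(t)\gtrsim q^j$.

Let $\omega$ equal 1 on $[0,4]$, equal 0 on $[5,\infty)$, and be linear in between. For nodes $t\le t_1$, define
$$e(t)=-\frac2{q^2}\sum_{u>t}\omega(u-t)z(u),\qquad g_p(t)=\frac{a_p(t)}{q^{j+2}}\,w_p(t)+\varepsilon e_p(t),$$
$$V(t)=\varepsilon\Big(R^2+q^{-2}\sum_{t<u\le t_1}\|z(u)\|^2\Big).$$
The point $w_p$ is at rest whenever $a_p>0$, so the first term of $g_p$ is 1-Lipschitz in $t$. Over a step of duration $\lambda$, both $e$ and $hw$ change by $\lesssim\lambda$. Hence $\mathcal E(s,t)\lesssim|s-t|^2$.

If $a_p(t)>0$, then $w_p(t)$ is on its circle, while $w_p(s)$ is always in the disc. So the first term of $g_p$ contributes to $D(s,t)$ at least
$$\tfrac12\,a_p(t)\,q^{-j-2}\,\|w_p(t)-w_p(s)\|^2\ge0.\tag{16}$$

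The steps ending in $(t-4,t+5)$ belong to at most ten moves, so they change distinct variables. Consequently $g(t)$ vanishes in the variable of the step ending at $t$. For $|s-t|\le4$, it also follows that
$$D(s,t)\ge\varepsilon q^{-2}\sum\|z(u)\|^2\gtrsim\varepsilon|s-t|^2,$$
where the sum is over the boundedly many steps between $s$ and $t$.

Now let $|s-t|>4$, and let $r\le4q^J$ be the number of whole cycles between $s$ and $t$. Then $|s-t|\asymp r+1$. We select a plane $p$, of level $j$, as follows.

- If $r<8q$, take $j=0$ and a plane with a whole move between $s$ and $t$, at distance between 1 and 4 from $t$. Then $a_p(t)\ge1$, and $p$ completes at least $\max\{1,r\}$ moves between $s$ and $t$.
- Otherwise take $j\ge1$ with $8q^j\le r<8q^{j+1}$, and a plane with $a_p(t)\gtrsim q^j$. It completes at least $r/8$ moves between $s$ and $t$.

In both cases at most $J(r+2)$ moves of $p$ are involved, so their total angle is at most 1. A corner lies within half a chord of the midpoint of its chord. Therefore $\|w_p(t)-w_p(s)\|\gtrsim(r+1)q$, and (16) is $\gtrsim|s-t|^2$. The terms from $e$ and $V$ are $\lesssim\varepsilon|s-t|$ in absolute value. So $D(s,t)\gtrsim|s-t|^2$ for small $\varepsilon$.

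Add the triple $*$ as before. For small $\varepsilon$ we have $\mathcal E(t,*)\lesssim R^2$, $V(t)\asymp\varepsilon R^2$ and $\langle g(t),w(t)\rangle\gtrsim R^2$. Thus $D\ge c\,\mathcal E$ for all pairs, with $c\in(0,\frac12]$ depending only on $J$.

Take $q=\lfloor c\sqrt\kappa\rfloor$. By Lemma 8, the path is a round of exact CD for a function with condition number at most $\kappa$ and minimum value 0. The fraction of the error that it removes is
$$\frac{V(0)-V(t_1)}{V(0)}\lesssim\frac{q^J}{R^2}\asymp\kappa^{-1-J/2}\le\kappa^{2-n/8}.\qquad∎$$
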